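# From Simplices to Permutohedra: The Pareto Set under Any Variable Dependency Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

When every objective is strongly convex in all variables, the Pareto set is a curved simplex, parametrized by the weights of a weighted sum. This description fails when objectives depend on different variables. Pareto stationary points may then be dominated, and refined partitioning of the variables removes only some of them. We describe the Pareto set for every dependency structure. If each objective is strictly convex in its own variables and has a minimizer, the weighted-sum solution extends to a continuous map from an explicit generalized permutohedron onto exactly the Pareto set. The polytope depends only on the structure, and its faces correspond to subproblems. The map is Lipschitz for smooth, strongly convex objectives, and it is generically a homeomorphism when the shared blocks are large enough. A local version holds without convexity. We also give one accelerated method that reaches any prescribed Pareto optimal point, prove a matching lower bound for each structure, and identify the structures for which partitioning suffices.

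## 1 Introduction

In multi-task and federated learning, each objective usually depends on only part of the model. The paper *Refined Partitioning Boosts MGDA*, cited below as [RP], points out a consequence for the Multiple Gradient Descent Algorithm (MGDA). Such objectives cannot be strictly convex in all variables, so MGDA can stop at dominated points even on simple quadratics. Its remedy, RP-MGDA, runs MGDA separately on suitable groups of variables. The paper proves that the terminal points are Pareto optimal for personalized federated learning.

This leaves open the underlying question: **for a general dependency structure, what is the Pareto set, and how can each of its points be reached?**

For strongly convex objectives that share all variables, the answer is the simplex of weights. We show that in general the simplex must be replaced by the polytope

$$\mathcal B=\Big\{p\in\mathbb R^m:\ \sum_{i\in S}p_i\le r(S)\ \text{ for all } S,\quad \sum_{i=1}^m p_i=d\Big\}. \tag{1}$$

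Here $d$ is the number of variables, and $r(S)$ is the number on which the objectives in $S$ depend. A point of $\mathcal B$ divides the model's degrees of freedom among the $m$ objectives. Each such division determines one Pareto optimal point, and all Pareto optimal points arise in this way.

The contributions are the following.

- In §4.2, we prove this correspondence, including its continuity and its face structure. It also holds for arbitrary subspaces in place of sets of variables, and hence for all convex real-analytic objectives that attain their minima.
- Also in §4.2, we show that for generic objectives with large enough shared blocks, the Pareto set is homeomorphic to $\mathcal B$. Without convexity, the local Pareto optima lie in a manifold that is locally homeomorphic to $\mathcal B$.
- In §4.3, we give an accelerated algorithm whose rate is uniform over $\mathcal B$. A combinatorial *depth* of the structure governs both this rate and a matching lower bound.
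- In §4.4, we characterize the partitions whose terminal points are always Pareto optimal.

## 2 Background

This section fixes the notation and recalls the solution concepts.

### 2.1 Multi-Objective Optimization with Variable Structure

We minimize $f=(f_1,\dots,f_m)$ over $w\in\mathbb R^d$. A *structure* is a list of subspaces $V_1,\dots,V_m$, with orthogonal projections $P_i$, such that $f_i(w)=f_i(P_iw)$. For $S\subseteq[m]$, put

$$V_S=\sum_{i\in S}V_i,\qquad r(S)=\dim V_S,\qquad p(S)=\sum_{i\in S}p_i .$$

We discard directions on which no objective depends, so $V_{[m]}=\mathbb R^d$. The tuple of gradients $\nabla f(w)$ lies in $\mathcal G=V_1\times\dots\times V_m$. Unmarked norms are Euclidean norms or their operator norms.

In a *coordinate structure*, the setting of [RP], each $V_i$ is spanned by coordinate vectors. We then write $N(j)$ for the set of objectives that depend on $w_j$.

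We use two assumptions, the second stronger than the first.

**Assumption 1.** Each $f_i$ is strictly convex on $V_i$ and attains its minimum.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $V_i$. We write $\kappa=L/\mu$.

### 2.2 Pareto Optimality and Pareto Stationarity

A point $w$ is *Pareto optimal* if $f(w')\le f(w)$ implies $f(w')=f(w)$. The set of these points is $\mathrm{PO}(f)$, and its image under $f$ is the *Pareto front*. We write $f_S=(f_i)_{i\in S}$ for a subproblem.

A point is *Pareto stationary* if the convex hull of its gradients contains zero. This is necessary for Pareto optimality, but it is not sufficient under either assumption.

### 2.3 MGDA and Refined Partitioning

MGDA (Fliege & Svaiter, 2000) steps against the shortest vector in that convex hull, and so stops at Pareto stationary points.

Given a partition of the variables into groups $J$, let $N(J)=\bigcup_{j\in J}N(j)$. Running MGDA separately on each group stops when

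$$0\in\operatorname{conv}\{\nabla_Jf_i(w):i\in N(J)\}\quad\text{for every group }J. \tag{2}$$

RP-MGDA chooses the groups by merging variables that lie on cycles of the dependency graph.

## 3 Limitations of the Weight Simplex and Remediation

We first review earlier descriptions of Pareto sets, and then examine a small problem that they do not cover.

### 3.1 Related Works

The picture of a Pareto set as a curved simplex goes back to Smale (1973). Hamada et al. (2020) prove that for smooth, jointly strongly convex objectives, the weighted-sum solution maps the simplex onto the Pareto set. They also show that this map is generically a homeomorphism when $d\ge 2m-3$. Mizota et al. (2021) remove differentiability from the first statement. Roy et al. (2023) and Jiang et al. (2026) use this parametrization to optimize over the Pareto set and to traverse the front. These results need a unique minimizer for every nonnegative weight vector, which sparse structures rule out.

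For sparse structures, the closest works are [RP] and Hu & Yu (2025). The latter introduces refined Pareto stationarity, which lies between Pareto optimality and Pareto stationarity. Exact tests for a single point of a convex problem are also known. Ben-Israel et al. (1977) use directions of constancy, and Che et al. (2020) use successive weighted sums. Lemma 2 below is a version of the latter idea. Our contribution is to assemble these pointwise descriptions into one continuous parametrization and to control it quantitatively.

The polytope also has precedents. For coordinate structures, the identification of limiting systems of weights with a polytope appears in the work of Monderer et al. (1992) on weighted Shapley values and of Morton (2013) on conditional probabilities. Scaling vectors to prescribed leverage scores goes back to Barthe (1998). Our proof of Proposition 1 uses the determinantal formula for weighted least squares (Ben-Tal & Teboulle, 1990). It is related to the stability of maximum entropy distributions (Straszak & Vishnoi, 2019).

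### 3.2 The Problem with Vanishing Weights

**An illustrative example.** Consider

$$f_1=w_1^2+(w_3-1)^2,\qquad f_2=w_2^2+(w_1-1)^2,\qquad f_3=w_3^2+(w_2-1)^2 .$$

The variables form a cycle, so RP-MGDA merges them and reduces to MGDA. It can then stop at $(0,t,1)$ for any $t$, although this point is dominated unless $t\in[0,1]$. Splitting all three variables does not help either. The terminal set becomes $[0,1]^3$, in which the origin is dominated by the centre.

For positive weights $\lambda$, the weighted sum is minimized at

$$w=\Big(\frac{\lambda_2}{\lambda_1+\lambda_2},\ \frac{\lambda_3}{\lambda_2+\lambda_3},\ \frac{\lambda_1}{\lambda_3+\lambda_1}\Big).$$

By Theorem 1 below, the Pareto set is the closure of these points:

$$\{w\in[0,1]^3:\ w_1w_2w_3=(1-w_1)(1-w_2)(1-w_3)\}.$$

This surface is a curved hexagon, bounded by six edges of the cube.

**Remark 1** (The simplex loses information). As $\lambda\to(1,0,0)$, the solution still depends on $\lambda_2/\lambda_3$. Each corner of the weight triangle therefore hides an edge of the Pareto set. The polytope (1) restores these edges: here it is the hexagon $\{0\le p_i\le2,\ \sum_ip_i=3\}$.

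## 4 The Pareto Polytope

We now treat an arbitrary structure. The function $r$ is submodular, so $\mathcal B$ is a polymatroid base polytope, also called a generalized permutohedron (Edmonds, 1970; Postnikov, 2009). All proofs are in Appendix A.

### 4.1 What Should Replace the Weights?

For $\lambda\in\mathbb R^m_{>0}$ and $g\in\mathcal G$, define

$$M_\lambda=\sum_i\lambda_iP_i,\qquad A^\lambda g=M_\lambda^{-1}\sum_i\lambda_ig_i,\qquad \tau_i(\lambda)=\lambda_i\operatorname{tr}(M_\lambda^{-1}P_i).$$

For a coordinate structure, these formulas become

$$(A^\lambda g)_j=\sum_{i\in N(j)}\pi_{ij}g_{ij},\qquad \pi_{ij}=\frac{\lambda_i}{\lambda(N(j))},\qquad \tau_i=\sum_{j:\,i\in N(j)}\pi_{ij}. \tag{3}$$

Thus each variable averages the partial derivatives of its own objectives, and $\tau_i$ is the total share held by objective $i$.

The aggregator $A^\lambda$ generally has no continuous extension to the closed simplex. As a function of $\tau$, however, it is Lipschitz.

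**Proposition 1.** *The map $\tau$ takes $\mathbb R^m_{>0}$ onto the relative interior of $\mathcal B$. There are linear maps $A_p:\mathcal G\to\mathbb R^d$, for $p\in\mathcal B$, with $A_{\tau(\lambda)}=A^\lambda$ and*

$$\|A_p\|\le\chi,\qquad \|A_p-A_q\|\le(m-1)\chi\,\|p-q\|_1 .$$

*The constant $\chi$ depends only on the structure, and equals $1$ for coordinate structures. Moreover, $p\mapsto A_p$ is injective, and $A_p(P_1w,\dots,P_mw)=w$.*

**Definition 1.** A point $w$ is *$p$-stationary* if $A_p\nabla f(w)=0$. For nondifferentiable convex objectives, we require $A_pg=0$ for some choice of subgradients $g_i\in\partial f_i(w)$.

### 4.2 Structure of the Pareto Set

**Theorem 1.** *Under Assumption 1, the following hold for every structure.*

1. *Each $p\in\mathcal B$ has exactly one $p$-stationary point $W(p)$. For $\lambda>0$, the point $W(\tau(\lambda))$ minimizes $\sum_i\lambda_if_i$.*
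2. *The map $W$ is continuous, and $W(\mathcal B)=\mathrm{PO}(f)$.*
3. *For each nonempty $S\subseteq[m]$, $W$ maps the face $\{p\in\mathcal B:p(S)=r(S)\}$ onto $\mathrm{PO}(f)\cap\mathrm{PO}(f_S)$.*
4. *Under Assumption 2, $W$ is Lipschitz. There is also a constant $\Gamma$, depending only on the structure, $\mu$ and $L$, such that*
$$\|w-W(p)\|\le\Gamma\,\|A_p\nabla f(w)\|\qquad\text{for all }w\text{ and }p. \tag{4}$$
5. *The polytope is minimal in the following sense. Along a sequence $\lambda^n>0$, the weighted-sum minimizers converge for every $f$ satisfying Assumption 1 if and only if $\tau(\lambda^n)$ converges.*

If all $V_i$ equal $\mathbb R^d$, then $\mathcal B$ is a simplex, and parts 1–3 contain the theorem of Mizota et al. (2021). General subspaces cover, for example, least-squares tasks with fewer samples than parameters. They also give a statement that makes no reference to sparsity.

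**Corollary 1.** *Let the $f_i$ be convex real-analytic functions that attain their minima. Then the Pareto front is a continuous image of a generalized permutohedron. The Pareto set is exactly the closure of the set of minimizers of positively weighted sums.*

For general convex problems, that closure can contain dominated points (Arrow et al., 1953).

To say when $W$ is injective, define the *width* of a structure as the minimum of $\operatorname{rank}(A_p-A_q)$ over $p\ne q$, or $\infty$ if $\mathcal B$ is a point. By (3), a coordinate structure has width at least $k$ if each shared variable belongs to a block of at least $k$ variables with the same $N(j)$.

For $b\in\mathcal G$, let $f^b_i=f_i+\langle b_i,\cdot\rangle$. This perturbation preserves the structure.

**Theorem 2.** *Suppose the width is at least $2m-3$ and $\nabla f$ is locally Lipschitz. For almost every $b\in\mathcal G$, no point is $p$-stationary for $f^b$ for two different values of $p$, and the following hold.*

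1. *If $f^b$ satisfies Assumption 1, then $W$ and $f^b\circ W$ are homeomorphisms from $\mathcal B$ onto its Pareto set and its Pareto front.*
2. *Let $f$ be $C^\infty$, not necessarily convex. The points that are $p$-stationary for $f^b$ for some $p$ form a closed set containing all local Pareto optima. Near each of its points, this set is homeomorphic to a neighbourhood in $\mathcal B$ of the corresponding $p$.*

The set in part 2 has dimension at most $m-1$. In comparison, the Pareto stationary set contains the whole affine space $w+V_i^\perp$ whenever $\nabla f_i(w)=0$. For dense structures the width is $d$, so we recover the dimension condition of Hamada et al. (2020).

### 4.3 Algorithm and Analysis

The rest of §4 concerns coordinate structures. The weights $\pi_{ij}$ of $A_p$ do not depend on the objectives. For interior $p$, they are obtained by scaling the dependency matrix to row sums $p$ and column sums $1$. On the boundary, they are the limits of these scalings.

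---

**Algorithm 1:** Accelerated descent with consistent per-variable weights

**Input:** the structure, $p\in\mathcal B$, $w^0=y^0$, $\mu$, $L$.

**for** $t=0,\dots,T-1$ **do**

$\qquad w^{t+1}=y^t-\frac1L A_p\nabla f(y^t)$ (in parallel over the variables)

$\qquad y^{t+1}=w^{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^{t+1}-w^t)$

**Output:** $w^T$.

---

For interior $p$, this is Nesterov's method preconditioned by $M_\lambda$. Its usual guarantee deteriorates with $\max_i\lambda_i/\min_i\lambda_i$, which is unbounded near the boundary of $\mathcal B$. We replace this ratio by a property of the structure.

**Definition 2** (Depth). A *walk* of length $n$ is a sequence $i_1,j_1,i_2,\dots,j_n,i_{n+1}$ with $i_k,i_{k+1}\in N(j_k)$ for each $k$. It is *reduced* if $i_l\notin N(j_k)$ whenever $l<k$. The *depth* $h$ is the largest length of a reduced walk.

Always $h\le m$. Personalized federated learning has $h=2$ for any number $m\ge2$ of clients.

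**Theorem 3.** *Let Assumption 2 hold for a coordinate structure of depth $h$, and put $C=6\kappa\sqrt m$.*

1. *Inequality (4) holds with $\Gamma=C^{h+1}/\mu$. For every $p\in\mathcal B$, Algorithm 1 satisfies*
$$\|w^t-W(p)\|\le C^{h+1}e^{-t/(4\sqrt\kappa)}\,\|w^0-W(p)\|.$$
*If $\|\nabla f(w^0)\|\le\mu R$ and $\varepsilon\le R$, it reaches distance $\varepsilon$ after $O\big(\sqrt\kappa\,(h\log C+\log(R/\varepsilon))\big)$ Jacobian evaluations.*
2. *Let $\kappa\ge16$ and $\varepsilon\le R/\kappa^2$, and replace each variable by a sufficiently large block. There is a $p$ for which every deterministic first-order method needs*
$$\Omega\big(\sqrt\kappa\,(h\log\kappa+\log(R/\varepsilon))\big)$$
*evaluations in the worst case for the same task.*

For each structure, the two bounds therefore agree up to a universal constant once $\kappa\ge\max\{m,16\}$.

### 4.4 When Is Partitioning Enough?

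Call a partition *exact* if (2) implies Pareto optimality for every $f$ satisfying Assumption 2.

**Theorem 4.** *A partition is exact if and only if $N(j)$ is constant on each group and the bipartite graph between groups and objectives is a forest.*

Sufficiency combines Theorem 1 with the ratio-matching argument that [RP] uses for chains. Necessity shows how limited partitioning is. If one block is shared by all clients, and another by at least two but not all of them, then no partition is exact.

## 5 Examples

We illustrate the results on structures where the polytope can be computed by hand.

### 5.1 Common Dependency Structures

For a coordinate structure, $\mathcal B$ is the Minkowski sum, over variables $j$, of the standard simplices on $N(j)$. Such sums are studied by Postnikov (2009).

| Structure | Polytope $\mathcal B$ | Depth |
|---|---|---|
| All variables shared | simplex | $1$ |
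| One shared block and private blocks | translated simplex | $2$ |
| One block for each consecutive pair | cube | $m-1$ |
| One block for each interval of at least two objectives | associahedron | $m-1$ |
| One block for each pair | permutohedron, with $m!$ vertices | $m-1$ |

### 5.2 Chain Example and Coverage of the Pareto Set

Let $w\in\mathbb R^{m-1}$ and $f_i=(w_{i-1}-1)^2+w_i^2$, omitting terms whose index is out of range. The weighted-sum minimizer is $w_i=\lambda_{i+1}/(\lambda_i+\lambda_{i+1})$, and the Pareto set is $[0,1]^{m-1}$.

For $\varepsilon\le\frac12$, reaching the corner $[0,\varepsilon]^{m-1}$ requires $\lambda_{i+1}\le(2\varepsilon)^i$ for all $i$. A uniformly random weight vector does so with probability at most $(m-1)!\,(2\varepsilon)^{m(m-1)/2}$.

Here $W$ is an affine bijection, by (3). A uniformly random $p\in\mathcal B$ therefore reaches the same corner with probability exactly $\varepsilon^{m-1}$.

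## 6 Conclusions and Discussion

The dominated solutions observed in [RP] arise because the boundary of the weight simplex does not match the boundary of the Pareto set. The polytope $\mathcal B$ corrects this for every structure. It parametrizes all Pareto optimal points and no others, and for coordinate structures each of them can be computed at an accelerated rate.

The results have limits. They concern unconstrained problems, and Algorithm 1 uses exact gradients. Unlike MGDA, that algorithm need not decrease every objective at every step. Without convexity, we describe a manifold containing the local optima but prove no convergence result. Whether sampling preferences from $\mathcal B$ improves Pareto set learning for neural networks remains to be tested.

## References

- [RP] Anonymous. Refined partitioning boosts MGDA: Introducing RP-MGDA for multi-objective learning. Manuscript.
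- K. Arrow, E. Barankin, D. Blackwell (1953). Admissible points of convex sets. *Contributions to the Theory of Games II*.
- N. Bansal, A. Gupta (2019). Potential-function proofs for gradient methods. *Theory of Computing* 15.
- F. Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.
- A. Ben-Israel, A. Ben-Tal, A. Charnes (1977). Necessary and sufficient conditions for a Pareto optimum in convex programming. *Econometrica* 45.
- A. Ben-Tal, M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- L. Brown (1986). *Fundamentals of Statistical Exponential Families*. IMS.
- Y.-K. Che, J. Kim, F. Kojima, C. Ryan (2020). Characterizing Pareto optima: Sequential utilitarian welfare maximization. arXiv:2008.10819.
- Y. Drori, A. Taylor (2022). On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68.
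- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- K. Fan, I. Glicksberg, A. Hoffman (1957). Systems of inequalities involving convex functions. *Proc. AMS* 8.
- J. Fliege, B. Svaiter (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51.
- N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto (2020). Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.* 30.
- Z. Hu, Y. Yu (2025). Leveraging variable sparsity to refine Pareto stationarity in multi-objective optimization. *ICLR*.
- L. Jiang, C. Huang, L. Chen (2026). SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619.
- Y. Mizota, N. Hamada, S. Ichiki (2021). All unconstrained strongly convex problems are weakly simplicial. arXiv:2106.12704.
- D. Monderer, D. Samet, L. Shapley (1992). Weighted values and the core. *Int. J. Game Theory* 21.
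- J. Morton (2013). Relations among conditional probabilities. *J. Symbolic Comput.* 50.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- A. Postnikov (2009). Permutohedra, associahedra, and beyond. *IMRN*.
- A. Roy, G. So, Y.-A. Ma (2023). Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145.
- S. Smale (1973). Global analysis and economics I. *Dynamical Systems*.
- D. Straszak, N. Vishnoi (2019). Maximum entropy distributions: Bit complexity and stability. *COLT*.

## A Appendix

### A.1 Proof of Proposition 1

We use a standard fact about finite exponential families (Brown, 1986).

**(E)** Let $\alpha$ be a finitely supported random vector, let $F$ be the convex hull of its support, and let $T$ be the direction space of $F$. Tilting the law by $e^{\langle\theta,\alpha\rangle}$ depends only on the projection of $\theta$ onto $T$. The tilted mean is a diffeomorphism from $T$ onto the relative interior of $F$.

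**A distribution on bases.** Choose an orthonormal basis of each $V_i$. List all these vectors as $a_e$, and let $i(e)$ be the objective from which $a_e$ came. A *base* is a set $I$ of $d$ indices whose vectors are linearly independent. Let $\alpha_i(I)$ count the $e\in I$ with $i(e)=i$.

Every $\alpha(I)$ lies in $\mathcal B$. By Edmonds' theorem, each vertex of $\mathcal B$ has the form $p_k=r([k])-r([k-1])$ after reordering the objectives. Building a base greedily in that order attains it. Hence the convex hull of the $\alpha(I)$ is $\mathcal B$.

Write $\lambda_i=e^{\theta_i}$. By the Cauchy–Binet formula,

$$Q(I)=\det(a_I)^2e^{\langle\theta,\alpha(I)\rangle}/\det M_\lambda$$

is a probability distribution on bases. Differentiating $\log\det M_\lambda$ gives $\tau(\lambda)=\mathbb E_Q\alpha$. By (E), $\tau$ is onto the relative interior of $\mathcal B$, and $Q=Q_p$ depends only on $p=\tau(\lambda)$.

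Let $Y_Ig$ be the solution $y$ of the equations $\langle a_e,y\rangle=\langle a_e,g_{i(e)}\rangle$, $e\in I$. The vector $A^\lambda g$ is the weighted least-squares solution of all these equations together. Cramer's rule and Cauchy–Binet give $A^\lambda=\mathbb E_QY_I$ (Ben-Tal & Teboulle, 1990).

Put $\chi=\max_I\|Y_I\|$. With coordinate bases, $Y_I$ selects one entry of $g$ for each variable, so $\chi=1$.

**Lipschitz continuity of $Q_p$.** Differentiating $\log\det M_\lambda$ again gives, for $i\ne l$,

$$c_{il}:=-\operatorname{Cov}(\alpha_i,\alpha_l)=\lambda_i\lambda_l\operatorname{tr}(M_\lambda^{-1}P_iM_\lambda^{-1}P_l)\ge0 .$$

Since $\sum_i\alpha_i=d$ is constant, the covariance matrix is the graph Laplacian with weights $c_{il}$.

Move $\theta$ with velocity $s$, and order the objectives so that $s_1\ge\dots\ge s_m$. Put $Z_k=\alpha_1+\dots+\alpha_k$. Then

$$\operatorname{Var}Z_k=\sum_{i\le k<l}c_{il},\qquad \dot p([k])=\sum_{i\le k<l}c_{il}(s_i-s_l).$$

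The variable $Z_k$ is integer valued. With an independent copy $Z_k'$, this gives

$$\mathbb E|Z_k-\mathbb EZ_k|\le\mathbb E|Z_k-Z_k'|\le\mathbb E(Z_k-Z_k')^2=2\operatorname{Var}Z_k .$$

Since $\langle s,\alpha\rangle=s_md+\sum_{k<m}(s_k-s_{k+1})Z_k$, we obtain

$$
\begin{aligned}
\|\dot Q\|_1=\mathbb E|\langle s,\alpha-p\rangle|
&\le2\sum_{k<m}(s_k-s_{k+1})\operatorname{Var}Z_k
=2\sum_{i<l}c_{il}(s_i-s_l)\\
&\le2\sum_{k<m}\dot p([k])\le(m-1)\|\dot p\|_1 .
\end{aligned}
$$

The last step uses $\sum_i\dot p_i=0$. Integrating along segments in the relative interior gives $\|Q_p-Q_q\|_1\le(m-1)\|p-q\|_1$.

So $Q_p$ extends continuously to $\mathcal B$, still with mean $p$. The maps $A_p=\mathbb E_{Q_p}Y_I$ satisfy both bounds.

Finally, two identities hold in the interior and extend by continuity. First, $A_p(P_1w,\dots,P_mw)=w$. Second, $p_i$ is the trace of $w\mapsto A_p(0,\dots,P_iw,\dots,0)$. The second proves injectivity. ∎

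### A.2 Proof of Theorem 1

We first describe the kernel of $A_p$, including on the boundary of $\mathcal B$.

A *ranking* is an ordered partition $(S_1,\dots,S_K)$ of $[m]$ into levels, together with weights $\nu>0$. Put

$$U_0=\mathbb R^d,\qquad U_l=(V_{S_1\cup\dots\cup S_l})^\perp,$$

so that $U_K=0$. A set of the form $S_1\cup\dots\cup S_l$ is called *initial*.

The ranking *represents* $p$ if there are weights $\lambda^n>0$ and scales $t_l^n>0$ such that

$$\tau(\lambda^n)\to p,\qquad \lambda_i^n/t_l^n\to\nu_i\ \ (i\in S_l),\qquad t_{l+1}^n/t_l^n\to0 .$$

Every ranking represents some $p$, by compactness of $\mathcal B$. Every $p$ is represented by some ranking: take $\tau(\lambda^n)\to p$, and pass to a subsequence on which all ratios of weights converge in $[0,\infty]$.

**Lemma 1.** *If a ranking represents $p$, then $A_pg=0$ if and only if*

$$\sum_{i\in S_l}\nu_ig_i\perp U_{l-1}\qquad\text{for every }l. \tag{5}$$

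*Moreover, $p(S)=r(S)$ if and only if $S$ is initial in some ranking that represents $p$.*

*Proof.* Let $y^n=A^{\lambda^n}g$, so that $y^n\to y=A_pg$. We have $\sum_i\lambda^n_i(P_iy^n-g_i)=0$. Take the inner product with $u\in U_{l-1}$, which removes the earlier levels. Dividing by $t_l^n$ and passing to the limit gives

$$\sum_{i\in S_l}\nu_i\langle P_iy-g_i,u\rangle=0\qquad(u\in U_{l-1}).$$

If $y=0$, this is (5). Conversely, suppose (5) holds and $y\in U_{l-1}$. Taking $u=y$ gives $P_iy=0$ for $i\in S_l$, so $y\in U_l$. By induction, $y=0$.

For the second claim we may assume $S\neq[m]$. Suppose $S$ is initial. Put $M^n_S=\sum_{i\in S}\lambda_i^nP_i$ and $\epsilon_n=\sum_{i\notin S}\lambda^n_i$. The ratio of $\epsilon_n$ to the smallest nonzero eigenvalue of $M_S^n$ tends to zero. Hence

$$r(S)\ge\sum_{i\in S}\tau_i(\lambda^n)\ge\operatorname{tr}\big((M^n_S+\epsilon_nI)^{-1}M^n_S\big)\to r(S).$$

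Conversely, suppose $p(S)=r(S)$. Then $Q_p$ is supported on the bases for which $\sum_{i\in S}\alpha_i$ takes its maximum value $r(S)$. Take $\tau(\lambda^n)\to p$. Multiply the weights in $S$ by factors $\beta_n\ge1$ so large that their ratios to all other weights tend to infinity.

Before normalization, this multiplies the probability of a base by $\beta_n^{\sum_{i\in S}\alpha_i-r(S)}$. That factor is at most $1$, and equals $1$ on the support of $Q_p$. So the distributions still converge to $Q_p$, and their means converge to $p$. A subsequence gives a ranking in which $S$ is initial. ∎

**Lemma 2.** *Let each $f_i$ be convex or $C^1$, and let $w$ be locally Pareto optimal for both $f$ and $f_S$. Then $w$ is $p$-stationary for some $p$ with $p(S)=r(S)$.*

*Proof.* We build a ranking one level at a time. Given $S_1,\dots,S_{l-1}$, let $D$ be the set of unranked objectives in $S$. If there are none, let $D$ be the set of all unranked objectives.

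No $u\in U_{l-1}$ has negative directional derivatives $f_i'(w;u)$ for all $i\in D$. Such a direction would improve those objectives and leave the ranked ones unchanged, contradicting optimality for $f_S$ or for $f$.

If finitely many convex functions on a vector space are never simultaneously negative, some nontrivial nonnegative combination of them is everywhere nonnegative (Fan et al., 1957). So there is a nonzero $\nu\ge0$ with $\sum_{i\in D}\nu_if_i'(w;\cdot)\ge0$ on $U_{l-1}$. Let $S_l$ be its support. The subdifferential sum rule gives gradients or subgradients satisfying (5) at level $l$.

The resulting ranking has $S$ initial, and Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* Assumption 1 makes each $f_i$ coercive on $V_i$. We normalize $\min f_i=0$.

**Existence and uniqueness.** Fix a ranking that represents $p$, and put $F_l=\sum_{i\in S_l}\nu_if_i$. By Lemma 1, $w$ is $p$-stationary exactly when it minimizes $F_l$ on $w+U_{l-1}$ for every $l$.

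On a coset of $U_{l-1}$, the function $F_l$ is invariant under $U_l$, and is strictly convex and coercive modulo $U_l$. Its minimizers therefore form one coset of $U_l$. Since $U_K=0$, exactly one point satisfies all the conditions. For $p=\tau(\lambda)$ we may use a single level with $\nu=\lambda$. This proves part 1.

**Image and faces.** Let $w=W(p)$, let $S=S_1\cup\dots\cup S_k$, and suppose $f_S(w')\le f_S(w)$. If $l\le k$ and $w'\in w+U_{l-1}$, then $F_l(w')\le F_l(w)$ forces $w'\in w+U_l$. By induction $w'\in w+V_S^\perp$, so $f_S(w')=f_S(w)$.

Thus $W(p)\in\mathrm{PO}(f_S)$ for every initial $S$, including $S=[m]$. With Lemmas 1 and 2, this proves $W(\mathcal B)=\mathrm{PO}(f)$ and part 3. The case $S=[m]$ also shows that $f$ is injective on $\mathrm{PO}(f)$.

**Continuity.** We first bound $W$. Let $w$ minimize the weighted sum with $\lambda_1\ge\dots\ge\lambda_m>0$. Let $z_k$ be the projection of $w$ onto $V_{[k]}$, with $z_0=0$. The first $k$ objectives agree at $w$ and $z_k$, so

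$$\lambda_{k+1}f_{k+1}(w)\le\sum_{i>k}\lambda_if_i(w)\le\sum_{i>k}\lambda_if_i(z_k)\le\lambda_{k+1}\sum_if_i(z_k).$$

A bound on $z_k$ therefore gives a bound on $P_{k+1}w$ that does not involve $\lambda$. These two vectors determine $z_{k+1}$ linearly. By induction, and because there are finitely many orderings, $W$ is bounded on the relative interior of $\mathcal B$.

The graph of $W$ is closed. Indeed, $A_p$ is continuous in $p$, and subdifferentials of finite convex functions are locally bounded and have closed graphs. Approximating boundary points by interior ones now shows that $W$ is bounded on $\mathcal B$. A bounded map with closed graph is continuous, which proves part 2.

**Lipschitz continuity.** Let $\mathcal H$ be the compact set of tuples of symmetric matrices with $\mu P_i\preceq H_i\preceq LP_i$. Apply part 1 to the quadratics $\frac12\langle z,H_iz\rangle$. It shows that the linear map $z\mapsto A_p(H_1z,\dots,H_mz)$ is injective. By compactness of $\mathcal B\times\mathcal H$, the inverses of these maps have norm at most some $\Gamma$.

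For any $w,w'$ there is $H\in\mathcal H$ with $\nabla f_i(w)-\nabla f_i(w')=H_i(w-w')$ for all $i$. To obtain it, average the Hessians of mollifications of $f_i$ along the segment, and pass to a limit. Taking $w'=W(p)$ gives (4). In particular,

$$\|W(q)-W(p)\|\le\Gamma\|(A_p-A_q)\nabla f(W(q))\|\le\Gamma(m-1)\chi\,\max_{\mathrm{PO}(f)}\|\nabla f\|\;\|p-q\|_1 .$$

**Minimality.** If $\tau(\lambda^n)$ converges, so do the minimizers, by part 2. Conversely, for $g\in\mathcal G$ and $f_i=\frac12\|P_iw-g_i\|^2$, we have $W(p)=A_pg$. Convergence for all these problems means that $A_{\tau(\lambda^n)}$ converges. Since $p\mapsto A_p$ is a continuous injection of a compact set, $\tau(\lambda^n)$ converges. ∎

*Proof of Corollary 1.* Let $V_i^\perp$ be the space of directions along which $f_i$ is invariant. Suppose $f_i$ is affine on a segment with direction $u$. By analyticity it is affine on the whole line, and it is constant there because it is bounded below.

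A finite convex function that is constant on one line is constant on every parallel line. So $u\in V_i^\perp$, and $f_i$ is strictly convex on $V_i$. Now apply Theorem 1 on $\sum_iV_i$. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *For every $g\in\mathcal G$, the set $\{p\in\mathcal B:A_pg=0\}$ is connected.*

*Proof.* Let $p$ and $q$ belong to this set, and take $\tau(\lambda^n)\to p$ and $\tau(\tilde\lambda^n)\to q$. Then $y^n=A^{\lambda^n}g$ and $\tilde y^n=A^{\tilde\lambda^n}g$ tend to zero.

For $\sigma=(1-s)\lambda^n+s\tilde\lambda^n$ with $s\in[0,1]$, we have $A^\sigma g=A^\sigma g'$, where

$$g_i'=\big((1-s)\lambda_i^nP_iy^n+s\tilde\lambda^n_iP_i\tilde y^n\big)/\sigma_i .$$

Hence $\|A^\sigma g\|\le\chi\sqrt m\max\{\|y^n\|,\|\tilde y^n\|\}$, which tends to zero uniformly in $s$.

A subsequence of the arcs $s\mapsto\tau(\sigma)$ converges in the Hausdorff metric. The limit is connected, contains $p$ and $q$, and lies in the set in question. ∎

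*Proof of Theorem 2.* **Uniqueness of $p$.** We may assume $m\ge2$. Put $k=2m-3$ and $n=\dim\mathcal G$.

Suppose $g=\nabla f(w)+b$ lies in the kernel of $A_p$ for two values of $p$. By Lemma 3, some coordinate $p_i$ then takes a whole interval of values on such parameters. We can therefore choose $p,q$ with $A_pg=A_qg=0$ and with $p_i,q_i$ distinct rationals. All such pairs lie in countably many affine spaces of dimension $2(m-2)$.

The map $A_p-A_q$ vanishes on $\{(P_1z,\dots,P_mz):z\in\mathbb R^d\}$, which is a complement of $\ker A_p$. So the stacked map $(A_p,A_q)$ has rank $d+\operatorname{rank}(A_p-A_q)\ge d+k$.

Where a given minor of size $d+k$ is nonzero, Cramer's rule expresses $g$ as a locally Lipschitz function of $p$, $q$ and $n-d-k$ of its own coordinates. The vectors $b=g-\nabla f(w)$ are thus covered by countably many locally Lipschitz images of subsets of a Euclidean space of dimension

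$$2(m-2)+(n-d-k)+d=n-1 .$$

They form a null set.

**Part 1.** Outside this null set, $W$ is a continuous bijection from the compact set $\mathcal B$ onto the Pareto set. We showed in A.2 that $f^b$ is injective there. So both maps are homeomorphisms.

**Part 2.** Let $Z=\{(w,p):A_p(\nabla f(w)+b)=0\}$. Its projection to $\mathbb R^d$ is proper and injective, so it is a homeomorphism onto a closed set. This set contains all local Pareto optima, by Lemma 2. It remains to describe $Z$ locally.

For $s\in\mathbb R^m$, let $s\cdot p$ be the mean of $\alpha$ after tilting $Q_p$ by $e^{\langle s,\alpha\rangle}$. By continuity from the interior, the tilted law is $Q_{s\cdot p}$. This defines a group action on $\mathcal B$. Both $s\cdot p$ and $A_{s\cdot p}$ are smooth in $s$, with derivatives jointly continuous in $(s,p)$.

Let $F$ be a face of $\mathcal B$ with direction space $T$. Tilt an interior law along a vector that exposes $F$. In the limit we obtain a law $Q_{p_F}$ supported on all bases with $\alpha\in F$. By (E), $t\mapsto t\cdot p_F$ is a diffeomorphism from $T$ onto the relative interior of $F$.

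The smooth map $(w,t,b)\mapsto A_{t\cdot p_F}(\nabla f(w)+b)$ is a submersion, because every $A_p$ is onto. By parametric transversality, for almost every $b$, zero is a regular value of this map as a function of $(w,t)$. Fix a $b$ that has this property for all faces.

Let $(w,p)\in Z$ with $p$ in the relative interior of $F$, and put $\Sigma=\mathcal B\cap(p+T^\perp)$. We apply the implicit function theorem, with a continuous parameter, twice.

First, for $p'\in\mathcal B$ near $p$, there is a unique small $t\in T$ with $(-t)\cdot p'\in\Sigma$, and it depends continuously on $p'$. Hence $(t,q)\mapsto t\cdot q$ identifies a neighbourhood of $(0,p)$ in $T\times\Sigma$ with a neighbourhood of $p$ in $\mathcal B$.

Second, in these coordinates $Z$ is given by $A_{t\cdot q}(\nabla f(w')+b)=0$. The derivative in $(w',t)$ is onto at $(w,0,p)$. So $Z$ is locally a continuous graph over the product of a ball in $\mathbb R^{\dim T}$ and a neighbourhood of $p$ in $\Sigma$.

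By the first step, this product is homeomorphic to a neighbourhood of $p$ in $\mathcal B$. ∎

### A.4 Proof of Theorem 3

The main step is to approximate every $A_p$ using weights of bounded ratio. For $\omega>0$, write $\|z\|_\omega^2=\langle z,M_\omega z\rangle$ for $z\in\mathbb R^d$, and $\|g\|_\omega^2=\sum_i\omega_i\|g_i\|^2$ for $g\in\mathcal G$.

**Lemma 4.** *For every $p\in\mathcal B$ and $K\ge1$, there is $\omega\in[1,K^h]^m$ such that*

$$\|(A_p-A^\omega)g\|_\omega\le\sqrt{m/K}\,\|g\|_\omega\qquad\text{for all }g\in\mathcal G .$$

*Proof.* By compactness of $[1,K^h]^m$, it suffices to treat $p=\tau(\lambda)$. Put $\theta_i=\log\lambda_i$ and $\bar\theta_j=\max_{i\in N(j)}\theta_i$. Give a step $(i,j,i')$ of a walk the *gain*

$$\theta_i-\bar\theta_j+\min\{\log K,\ \bar\theta_j-\theta_{i'}\}.$$

This gain is at most $\log K$, and also at most $\theta_i-\theta_{i'}$.

Suppose a walk has $i_l\in N(j_k)$ with $l<k$. Replace steps $l,\dots,k$ by the single step $(i_l,j_k,i_{k+1})$. Steps $l,\dots,k-1$ had total gain at most $\theta_{i_l}-\theta_{i_k}$. The new step gains exactly this much more than the old step $k$. So every walk can be reduced without losing gain.

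Let $u_i$ be the largest gain of a walk starting at $i$, allowing the empty walk. Then $0\le u_i\le h\log K$. Also, $u_i-u_{i'}$ is at least the gain of any step from $i$ to $i'$. Set $\omega_i=e^{u_i}$.

Fix $j$, and let $t\in N(j)$ attain $\bar\theta_j$. For $i\in N(j)$, the steps $(i,j,t)$ and $(t,j,i)$ give

$$x_i\le x_i'\le\max\{x_i,1/K\},\qquad\text{where } x_i=\lambda_i/\lambda_t,\quad x_i'=\omega_i/\omega_t .$$

Let $X$ and $X'$ be the sums of the $x_i$ and the $x_i'$ over $N(j)$. Then $X\ge1$ and $X'\le X+m/K$. Let $\pi$ and $\pi'$ be the weights (3) for $\lambda$ and $\omega$. We obtain

$$\sum_{i\in N(j)}\frac{(\pi_{ij}-\pi'_{ij})^2}{\pi'_{ij}}=\frac{X'}{X^2}\sum_{i\in N(j)}\frac{x_i^2}{x_i'}-1\le\frac{X'}X-1\le\frac mK .$$

By the Cauchy–Schwarz inequality,

$$\omega(N(j))\,\big((A_p-A^\omega)g\big)_j^2\le\frac mK\sum_{i\in N(j)}\omega_ig_{ij}^2 .$$

Summing over $j$ proves the lemma. ∎

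*Proof of Theorem 3.* Apply Lemma 4 with $K=C^2$. Then $\delta:=\sqrt{m/K}=1/(6\kappa)$, and

$$\|z\|\le\|z\|_\omega\le\sqrt m\,C^h\|z\|. \tag{6}$$

Let $w^*=W(p)$, and define

$$F(w)=\sum_i\omega_i\big(f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\big).$$

In the norm $\|\cdot\|_\omega$, this function is $\mu$-strongly convex and $L$-smooth, with minimum $0$ at $w^*$. Its gradient in the associated inner product is $\nabla_\omega F(w)=A^\omega(\nabla f(w)-\nabla f(w^*))$. Since $A_p\nabla f(w^*)=0$, Lemma 4 gives

$$\|A_p\nabla f(w)-\nabla_\omega F(w)\|_\omega\le\delta L\|w-w^*\|_\omega . \tag{7}$$

**Error bound.** Strong convexity and (7) give $\|A_p\nabla f(w)\|_\omega\ge\frac56\mu\|w-w^*\|_\omega$. With (6), this proves (4) for $\Gamma=C^{h+1}/\mu$.

**Convergence.** Put $v^0=w^0$ and $v^{t+1}=w^t+\sqrt\kappa(w^{t+1}-w^t)$. Then $y^t=(\sqrt\kappa\,w^t+v^t)/(\sqrt\kappa+1)$. Let

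$$E_t=F(w^t)+\tfrac\mu2\|v^t-w^*\|_\omega^2 .$$

From any pair $(w^t,v^t)$, one step with the exact gradient $\nabla_\omega F(y^t)$ multiplies this potential by at most $1-1/\sqrt\kappa$. This is the standard estimate for Nesterov's method (Bansal & Gupta, 2019).

The actual step differs from the exact one by a vector $e$ in $w^{t+1}$, and by $\sqrt\kappa\,e$ in $v^{t+1}$. Both $w^t$ and $v^t$ lie within $\sqrt{2E_t/\mu}$ of $w^*$, and hence so does $y^t$. By (7), $\|e\|_\omega\le\delta\sqrt{2E_t/\mu}$.

Since $\|\nabla_\omega F\|_\omega^2\le2LF$, the function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. The perturbation therefore changes the square root of the potential by at most $\sqrt{L/2+\mu\kappa/2}\,\|e\|_\omega=\sqrt L\,\|e\|_\omega$. It follows that

$$\sqrt{E_{t+1}}\le\Big(1-\frac1{2\sqrt\kappa}+\delta\sqrt{2\kappa}\Big)\sqrt{E_t}\le\Big(1-\frac1{4\sqrt\kappa}\Big)\sqrt{E_t}.$$

The stated rate follows from $E_0\le L\|w^0-w^*\|^2_\omega$, from (6), and from $\sqrt{2\kappa m}\le C$. Finally, (4) and $\|A_p\|\le1$ give $\|w^0-w^*\|\le C^{h+1}R$, which yields the evaluation count.

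**Lower bound.** We use the classical single-objective bound (Nemirovski & Yudin, 1983; Drori & Taylor, 2022). Let $\kappa\ge16$ and $\eta\le\rho/16$, and let the dimension be sufficiently large. Consider $\mu$-strongly convex, $L$-smooth functions $\varphi$ whose minimizer has norm at most $\rho$. Any deterministic first-order method needs $\Omega(\sqrt\kappa\log(\rho/\eta))$ queries in the worst case to locate the minimizer within $\eta$.

Take $w^0=0$, $\rho=R/\kappa$, and a reduced walk of length $h$. Its objectives $i_1,\dots,i_h$ are distinct, as are its blocks $j_1,\dots,j_h$. Put $a=\frac12\sqrt{\kappa-2}$, so that $a\ge\kappa^{1/5}$.

Let $f_{i_1}$ be $\varphi(w_{j_1})$ plus $\mu/2$ times the squared norm of its other variables. For $2\le k\le h$, let

$$f_{i_k}=\tfrac\mu2\|P_{i_k}w\|^2+\tfrac\mu2\|w_{j_k}-2a\,w_{j_{k-1}}\|^2 .$$

Let every other objective be $\frac\mu2\|P_iw\|^2$. Assumption 2 holds because $\mu(2+4a^2)=L$. Also, $\|\nabla f(0)\|=\|\nabla\varphi(0)\|\le L\rho=\mu R$.

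Choose $p$ represented by a ranking whose first levels are $\{i_1\},\dots,\{i_h\}$. The walk is reduced, so block $j_k$ lies in $U_{k-1}$. By (5), $\nabla_{j_k}f_{i_k}$ vanishes at $W(p)$ for each $k$. Hence

$$W(p)_{j_h}=a^{h-1}\arg\min\varphi .$$

One query to $\varphi$ simulates one query to $f$. An $\varepsilon$-approximation of $W(p)$ locates $\arg\min\varphi$ within $\eta=\varepsilon/a^{h-1}$. Since $\varepsilon\le R/\kappa^2$, we have $\rho/\eta\ge\kappa\ge16$ and

$$\log\frac\rho\eta\ge\frac{h-1}5\log\kappa+\frac12\log\frac R\varepsilon\ge\frac h5\log\kappa+\frac14\log\frac R\varepsilon .$$

This proves part 2. ∎

### A.5 Proof of Theorem 4

**Sufficiency.** Let $w$ satisfy (2), with a probability vector $\lambda^J$ on $N(J)$ for each group.

Suppose first that all these vectors are positive. Propagating their ratios along each tree of the forest gives a vector $\lambda>0$ whose restriction to each $N(J)$ is proportional to $\lambda^J$. Since $N(j)=N(J)$ for $j\in J$, the aggregator $A^\lambda$ uses the weights $\lambda^J$ on the group $J$.

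In general, approximate the $\lambda^J$ by positive vectors. Compactness of $\mathcal B$ and Proposition 1 give a $p$ for which $A_p$ uses the weights $\lambda^J$. So $w$ is $p$-stationary, and it is Pareto optimal by Theorem 1.

**Necessity.** The objectives $f_i=\frac\mu2\|P_iw\|^2+\langle g_i,w\rangle$ realize any prescribed gradients $g\in\mathcal G$ at $w=0$.

Suppose $j\in J$ and $i\in N(J)\setminus N(j)$. Set $g_l=e_j$ for $l\in N(j)$, and $g_l=0$ otherwise. Condition (2) holds for $J$ because $g_i=0$, and it holds trivially for the other groups. A small step along $-e_j$ improves the objectives in $N(j)$ and changes no others. So the partition is not exact.

Now suppose that $N(j)$ is constant on each group, but that there is a cycle $i_1,J_1,i_2,\dots,i_n,J_n,i_1$. Choose $j_k\in J_k$. Set the derivative in $w_{j_k}$ to $1$ for objective $i_k$, and to $-2$ for every other objective in $N(J_k)$. Set all remaining derivatives to zero.

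Both signs occur in each $J_k$, so (2) holds. Along $\sum_ke_{j_k}$, however, every objective that depends on some $w_{j_k}$ has derivative at most $-1$, and the others are constant. So the origin is dominated, and the partition is not exact. ∎
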